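\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\Cov}{\mathsf{Cov}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\WJ}{\mathbf{W}_{\mathbf{J}}}
\newcommand{\hWJ}{\hat{\mathbf{W}}_{\mathbf{J}}}
\newcommand{\YJ}{Y_{\mathbf{J}}}
\newcommand{\ZJ}{Z_{\mathbf{J}}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\fisher}{\mathrm{I}}
\newcommand{\ltwo}[1]{\|#1\|_{L^2}}

\title{A Short Proof for Distributed Estimation of\\ Gaussian Correlation Vectors}
\author{Claude}
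\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice holds unlimited samples of a Gaussian vector in $\mathbb{R}^d$, and Bob
holds the matching samples of a jointly Gaussian scalar. Hadar and Shayevitz
showed that a message of $k$ bits on average lets Bob estimate the $d$
correlations with total mean squared error at most
$(d^2\min_\ell\{1-\rho_\ell^2\}+o(1))/(2k\ln 2)$, by an estimator that is
asymptotically efficient given the samples Alice selects. We give a short,
self-contained proof of both claims for their estimator. A one-line identity
shows that the normalized error is close in mean square to an explicit Gaussian
vector, and the normalized score is close to the same vector. The argument also
shows that Alice need not send any sample values: an unbiased estimator based on
indices alone has the same asymptotic performance.
\end{abstract}

\section{Introduction and Main Results}
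When two parties observe different components of a Gaussian source, neither can
learn anything about the cross-correlations alone, however many samples are
available. The accuracy of estimation is then set by the number of bits they
communicate.

We work in the model of Hadar and Shayevitz~\cite{HS}. The pairs $(\X_i,Y_i)$,
$i\ge1$, are i.i.d.\ and jointly Gaussian, with $\X_i\in\mathbb{R}^d$ seen by
Alice and $Y_i\in\mathbb{R}$ seen by Bob. Alice sends one message of expected
length $k$. Bob then estimates the vector $\br=[\rho_1,\ldots,\rho_d]$ of
correlations between $Y$ and the coordinates of $\X$. The main theorem
of~\cite{HS}, Theorem~4 there, concerns a scheme in which Alice describes the
indices and the quantized values of $d$ well-chosen samples. It states that the
resulting estimator obeys
\begin{align}\label{eq:HS}
\E\|\hat{\br}-\br\|^2\le\frac1k\left(\frac{d^2}{2\ln2}
\min_{\ell\in[d]}\{1-\rho_\ell^2\}+o(1)\right),
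\end{align}
and that it asymptotically meets the Cram\'er--Rao bound of the chosen samples.

In Section~\ref{s:multi} we prove this theorem for the same estimator and the
same parameters. The proof in~\cite{HS} passes through an idealized estimator
that uses unquantized samples, and whose covariance involves the expected
inverse of a random Gram matrix. It needs a perturbation analysis of matrix
inverses to compare the two estimators, a signed permutation argument to show
that the expected inverse is scalar, Johnson's singular value
bound~\cite{Johnson} and Jensen's inequality to estimate that scalar, and the
Sherman--Morrison formula to invert the Fisher information.

We avoid all of these by comparing the error of the actual estimator directly
with the noise in Bob's samples. The comparison is the
identity~\eqref{eq:key} below. Its only analytic input is that a normal variable
which exceeds a high threshold exceeds it by very little. It also gives the
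exact leading term of the error, with a remainder that is uniform in the
parameters.

Section~\ref{s:index}, which is not needed for the main theorem, applies the same
identity to schemes that send only indices. We obtain an unbiased estimator that
satisfies~\eqref{eq:HS} without quantizing any samples, and we recover the two
scalar theorems of~\cite{HS}.

\subsection{Related Work}
Zhang and Berger~\cite{ZB} obtained the scalar case of the bound by random
coding. The closest work is~\cite{HS}, to which we owe the scheme of
Section~\ref{ss:scheme}, the idea of making the selected matrix nearly diagonal,
and the use of diagonal dominance. Hadar, Liu, Polyanskiy and
Shayevitz~\cite{HLPS} later proved that $1/(2\ln2)$ is the minimax constant for
$d=1$, even with interaction. Sahasranand and Tyagi~\cite{ST} studied
correlation testing in the vector model. Rahmani, Yassaee and Aref~\cite{RYA}
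determined the communication needed for sub-Gaussian covariance estimation up to
logarithmic factors. We know of no proof of the vector theorem other than the
original one. Proving efficiency by matching the error of an estimator with the
score is a classical device; see~\cite[Chapter~8]{vdV}.

\subsection{Notations and preliminaries}
Let $[d]=\{1,\ldots,d\}$, and let $\log$ have base $2$. The norm $\|\cdot\|$ is
Euclidean for vectors and Frobenius for matrices, and
$\ltwo{M}=(\E\|M\|^2)^{1/2}$. Asymptotics refer to $k\to\infty$ with $d$ fixed,
and $k$ is always assumed large enough.

Let $N$ be standard normal with density $\phi$, and let $Q(t)=\Pr(N>t)$. For
$x\ge t>0$ and $u\ge0$ we have $\phi(x+u)\le e^{-tu}\phi(x)$. Integrating over
$x$ gives
\begin{align}\label{eq:tail}
Q(t+u)\le e^{-tu}Q(t),
\end{align}
and consequently
\begin{align}\label{eq:over}
\E\left((N-t)^2\mid N>t\right)\le\int_0^\infty 2ue^{-tu}\,du=\frac{2}{t^2}.
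\end{align}
A geometric variable with parameter $p$ has entropy
$h_g(p)=\log\frac1p+\frac{1-p}{p}\log\frac1{1-p}$, where the second term lies in
$[0,\log e]$. Also, $\phi(t+1)\le Q(t)\le e^{-t^2/2}$ for $t>0$. Hence
\begin{align}\label{eq:logs}
h_g(p)=\log\frac1p+O(1),\qquad
\log\frac1{Q(t)}=\frac{t^2}{2\ln2}+O(t)\quad(t\to\infty).
\end{align}

The \emph{score} of a statistic $T$ is the gradient of the natural logarithm of
its density with respect to the parameter. The Fisher information
$\fisher_T(\br)$ is the second moment matrix of the score. As in~\cite{HS}, an
estimator $\hat{\br}$ is \emph{asymptotically efficient given $T$} if
$\E\hat{\br}\to\br$ and each linear functional asymptotically attains its
Cram\'er--Rao bound, that is,
\begin{align}\label{eq:eff}
\frac{\Var(\hat{\br}v^T)}{v\,\fisher_T(\br)^{-1}v^T}\to1
\quad\text{for every row vector }v\ne0 .
\end{align}

\section{Estimating multiple correlations}\label{s:multi}
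We adopt the normalization of~\cite{HS}: $Y\sim\mathcal{N}(0,1)$ and
$\X\sim\mathcal{N}(0,\Sigma)$, where $\Sigma$ is invertible, has unit diagonal
and is known to Alice. The parameter is the row vector $\br=\E Y\X^T$. We also
keep the conventions that Bob knows $\Sigma$ and that a geometric variable costs
exactly its entropy to send. Remark~\ref{r:conv} removes these two conventions.

Put $\W=\Sigma^{-1/2}\X\sim\mathcal{N}(0,\Id)$ and $\bt=\br\Sigma^{-1/2}$.
Regressing $Y$ on $\W$ gives
\begin{align}
Y=\bt\W+\sigma Z,\qquad \sigma^2=1-\|\bt\|^2,
\end{align}
with $Z$ standard normal and independent of $\W$. The columns of $\Sigma^{1/2}$
are unit vectors and $\br=\bt\Sigma^{1/2}$, so $|\rho_\ell|\le\|\bt\|$ for every
$\ell$. Therefore
\begin{align}\label{eq:sigma}
\sigma^2\le\min_{\ell\in[d]}\{1-\rho_\ell^2\}.
\end{align}

\subsection{Stopping set estimator}\label{ss:scheme}
We recall the scheme of~\cite{HS}. Fix a constant $b>0$. The budget is split as
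$k=dk_l+d^2k_q$, where
\begin{align}
k_l=\frac1d\left(\sqrt{k+1}-1\right)^2,\qquad k_q=\sqrt{4k_l/d^3}.
\end{align}
For $\ell\in[d]$ define
\begin{align}
A_\ell&=\{w\in\mathbb{R}^d:\ |w_\ell|>a,\ |w_j|<b\text{ for all }j\ne\ell\},\\
J_\ell&=\min\{i>J_{\ell-1}:\W_i\in A_\ell\},\qquad J_0=0.
\end{align}
The gaps $J_\ell-J_{\ell-1}$ are geometric, and $a$ is chosen so that each costs
$k_l$ bits:
\begin{align}\label{eq:adef}
h_g\left(2Q(a)(1-2Q(b))^{d-1}\right)=k_l .
\end{align}

Alice sends these gaps. She also sends a version $\hWJ$ of the $d\times d$ matrix
$\WJ=[\W_{J_1},\ldots,\W_{J_d}]$, using $k_q$ bits per entry. Diagonal entries
are clipped to magnitude $\sqrt3a$ and quantized uniformly on
$[-\sqrt3a,-a]\cup[a,\sqrt3a]$. The other entries are quantized uniformly on
$[-b,b]$. Bob forms $\YJ=[Y_{J_1},\ldots,Y_{J_d}]$ and outputs
\begin{align}\label{eq:est}
\hat{\br}=\hat{\bt}\,\Sigma^{1/2},\qquad \hat{\bt}=\YJ\hWJ^{-1}.
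\end{align}

\begin{theorem}\label{thm:main}
Uniformly in $\br$ and $\Sigma$, the estimator~\eqref{eq:est} has
\begin{align}\label{eq:main}
\E\|\hat{\br}-\br\|^2=\frac1k\left(\frac{d^2\sigma^2}{2\ln2}+O(k^{-1/2})\right).
\end{align}
In particular, it satisfies~\eqref{eq:HS}. Whenever the Fisher information is
defined, namely for $\sigma>0$, it is also asymptotically efficient given
$(\WJ,\YJ)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
We first list the properties of the scheme that will be used. Let $S$ be the
diagonal matrix holding the signs of the diagonal entries of $\WJ$.

\begin{lemma}\label{lm:scheme}
With implied constants that do not depend on $\br$ or $\Sigma$:
\begin{enumerate}
\item[(i)] $a^2=\frac{2k\ln2}{d}\left(1+O(k^{-1/2})\right)$;
\item[(ii)] $\ltwo{\WJ-aS}=O(1)$ and $\ltwo{\WJ-\hWJ}=O(1/a)$;
\item[(iii)] $\|v\hWJ\|\ge\frac a2\|v\|$ for every row vector $v$. In
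particular, $\hWJ$ is invertible.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By~\eqref{eq:logs} and~\eqref{eq:adef}, $a\to\infty$ and
$\frac{a^2}{2\ln2}+O(a)=k_l=\frac kd+O(\sqrt k)$.

(ii) The magnitude of a diagonal entry of $\WJ$ is distributed as $N$ given
$N>a$. By~\eqref{eq:over}, its excess over $a$ has $L^2$ norm at most
$\sqrt2/a$. The other entries are bounded by $b$, which gives the first claim.
Clipping moves an entry by at most this excess. Quantization moves it by at most
the cell width $O(a2^{-k_q})$, which is $O(1/a)$ because $k_q=\Theta(a)$. This
gives the second claim.

(iii) The diagonal entries of $\hWJ$ have magnitude at least $a$, and its
off-diagonal part has norm at most $db$. So
$\|v\hWJ\|\ge(a-db)\|v\|\ge\frac a2\|v\|$.
\end{proof}

Nothing else about the stopping sets or the quantizer matters, so we state the
remaining step for a general selection rule.

\begin{proposition}\label{pr:key}
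Let Alice choose distinct indices $J_1,\ldots,J_d$, a matrix $\hWJ$ and a
diagonal sign matrix $S$, all as functions of her samples. If (i)--(iii) hold
for some deterministic $a=a(k)>0$, then the estimator~\eqref{eq:est} satisfies
all the conclusions of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
We have $\YJ=\bt\WJ+\sigma\ZJ$ with $\ZJ=[Z_{J_1},\ldots,Z_{J_d}]$. Put
$G=\ZJ S$. Conditionally on Alice's samples, the indices and signs are fixed, so
both $\ZJ$ and $G$ are $\mathcal{N}(0,\Id)$. Hence
$\ltwo{GM}=\ltwo{\ZJ M}=\ltwo{M}$ for any matrix $M$ determined by her samples.

\medskip\noindent\emph{The error.}
Since $\hat{\bt}\hWJ=\YJ=\bt\WJ+\sigma GS$, we have the identity
\begin{align}\label{eq:key}
\left(a(\hat{\bt}-\bt)-\sigma G\right)\hWJ
=a\bt(\WJ-\hWJ)+\sigma G(aS-\hWJ).
\end{align}
By (ii), and because $\|\bt\|,\sigma\le1$, both terms on the right have $L^2$
norm $O(1)$. Thus (iii) gives
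\begin{align}\label{eq:expansion}
\ltwo{a(\hat{\bt}-\bt)-\sigma G}=O(1/a).
\end{align}
Multiplying by $\Sigma^{1/2}$, whose norm is $\sqrt d$, shows that
$a(\hat{\br}-\br)$ is within $O(1/a)$ in $L^2$ of
$\sigma G\Sigma^{1/2}\sim\mathcal{N}(0,\sigma^2\Sigma)$. By the Cauchy--Schwarz
inequality,
\begin{align}\label{eq:moments}
a\E(\hat{\br}-\br)=O(1/a),\qquad
a^2\E\left[(\hat{\br}-\br)^T(\hat{\br}-\br)\right]=\sigma^2\Sigma+O(1/a),
\end{align}
uniformly in $\br$ and $\Sigma$. Taking the trace and using $\tr\Sigma=d$ and (i)
proves~\eqref{eq:main}. Then~\eqref{eq:sigma} gives~\eqref{eq:HS}.

\medskip\noindent\emph{The score.}
Fix $\Sigma$ and $\br$ with $\sigma>0$, and let $T=(\WJ,\YJ)$. The law of $\WJ$
does not involve $\bt$. Up to a term free of $\bt$, the log-likelihood of $T$ is
therefore
\begin{align}
-\frac d2\ln\sigma^2-\frac{\|\YJ-\bt\WJ\|^2}{2\sigma^2},
\qquad\text{where }\sigma^2=1-\|\bt\|^2 .
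\end{align}
Its gradient in $\bt$, at the true value, is
\begin{align}
\frac{\ZJ\WJ^T}{\sigma}+\frac{d-\|\ZJ\|^2}{\sigma^2}\,\bt
=\frac a\sigma\,G+\frac{\ZJ(\WJ-aS)^T}{\sigma}
+\frac{d-\|\ZJ\|^2}{\sigma^2}\,\bt .
\end{align}
The last two terms stay bounded in $L^2$, by (ii) and the normality of $\ZJ$.
The score for $\br$ is this gradient times $\Sigma^{-1/2}$. Hence
$a^{-2}\fisher_T(\br)\to\sigma^{-2}\Sigma^{-1}$, and so
$a^2\fisher_T(\br)^{-1}\to\sigma^2\Sigma$. By~\eqref{eq:moments},
$\E\hat{\br}\to\br$, and $a^2\Cov\hat{\br}$ tends to the same positive definite
matrix $\sigma^2\Sigma$. This proves~\eqref{eq:eff}.
\end{proof}

Lemma~\ref{lm:scheme} supplies the hypotheses of Proposition~\ref{pr:key}, so the
proof of Theorem~\ref{thm:main} is complete.

\begin{remark}\label{r:conv}
The theorem survives exact accounting of the bits. Rounding $k_q$ down and
reducing $k_l$ by $O(\log k)$ do not affect Lemma~\ref{lm:scheme}. The bits saved
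pay for prefix-free coding of the gaps, which adds at most one bit per gap. They
also pay for $\lceil\log k\rceil$ bits for each entry of $\Sigma^{1/2}$. These
entries lie in $[-1,1]$, so Bob learns $\Sigma^{1/2}$ to within $O(1/k)$. Since
$\ltwo{\hat{\bt}}=O(1)$ by~\eqref{eq:expansion}, using this approximation changes
$a(\hat{\br}-\br)$ by $O(a/k)=O(1/a)$ in $L^2$, and~\eqref{eq:moments} still
holds.
\end{remark}

\section{Estimating from indices alone}\label{s:index}
Proposition~\ref{pr:key} allows $\hWJ$ to be deterministic. If $\WJ$ is
concentrated enough, Bob can take $\hWJ=\E\WJ$, and Alice has no values to
describe. The estimator is then exactly unbiased, because $\E\YJ=\bt\E\WJ$. We
give two such schemes, again with $\Sigma$ known to both parties.

\subsection{Narrow stopping sets}
Values are sent in~\cite{HS} because the off-diagonal entries of $\WJ$ keep
fluctuating as $k$ grows. Alice can instead wait until these entries are tiny,
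which costs only $O(\log k)$ bits. Replace $A_\ell$ by
\begin{align}
B_\ell=\{w\in\mathbb{R}^d:\ w_\ell>a,\ |w_j|<1/a\text{ for all }j\ne\ell\},
\end{align}
and choose $a$ so that $h_g\left(Q(a)(1-2Q(1/a))^{d-1}\right)=k/d$. Alice spends
all $k$ bits on the indices. With $s(a)=\E(N\mid N>a)$, Bob outputs
\begin{align}\label{eq:narrow}
\hat{\br}=\frac{1}{s(a)}\,\YJ\Sigma^{1/2}.
\end{align}

\begin{corollary}\label{cor:narrow}
The estimator~\eqref{eq:narrow} is unbiased and satisfies all the conclusions of
Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
Take $S=\Id$ and $\hWJ=\E\WJ=s(a)\Id$. Condition (i) follows
from~\eqref{eq:logs}, since $1-2Q(1/a)=\Theta(1/a)$. For (ii), the mean minimizes
the mean squared distance, so~\eqref{eq:over} gives
\begin{align}
\ltwo{\WJ-\hWJ}^2\le\ltwo{\WJ-a\Id}^2\le\frac{2d+d(d-1)}{a^2}.
\end{align}
Condition (iii) holds because $s(a)\ge a$.
\end{proof}

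For $d=1$, \eqref{eq:narrow} is the threshold estimator of~\cite{HS}, and the
corollary gives Theorem~2 of that paper.

\subsection{Max estimator}
Let $d=1$ and $n=2^k$. In the other scalar scheme of~\cite{HS}, the message is
the position $J$ of the maximum of $X_1,\ldots,X_n$, and the estimate is
$Y_J/\E X_J$. The next corollary gives Theorem~1 of that paper without appeal to
extreme value theory.

\begin{corollary}
The estimator $Y_J/\E X_J$ is unbiased and satisfies all the conclusions of
Theorem~\ref{thm:main}, with $d=1$ and $\sigma^2=1-\rho^2$.
\end{corollary}
\begin{proof}
Define $a$ by $nQ(a)=1$, so that (i) holds by~\eqref{eq:logs}. With $S=1$ and
$\hWJ=\E X_J$, conditions (ii) and (iii) follow once
$\E(X_J-a)^2=O(a^{-2})$. By~\eqref{eq:tail},
\begin{align}
\Pr(X_J>a+u)&\le nQ(a+u)\le e^{-au} &&(u\ge0),\\
\Pr(X_J<a-u)&\le e^{-nQ(a-u)}\le\frac{Q(a)}{Q(a-u)}\le e^{-au/2}
&&(0\le u\le a/2).\label{eq:lower}
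\end{align}
Integrating against $2u\,du$, the event $X_J\ge a/2$ contributes at most $10/a^2$
to $\E(X_J-a)^2$. On the complementary event, $(X_J-a)^2\le(X_1-a)^2$ and
$X_2,\ldots,X_n<a/2$. By independence and~\eqref{eq:lower}, that event contributes
at most
\begin{align}
(1+a^2)\,\frac{\Pr(X_J<a/2)}{\Pr(X_1<a/2)}\le2(1+a^2)e^{-a^2/4},
\end{align}
which is also $O(a^{-2})$.
\end{proof}

\section{Conclusions}
The vector theorem of Hadar and Shayevitz rests on two features of the selected
matrix: it is close to a large multiple of a sign matrix, and Bob knows it up to
a vanishing error. The estimation error and the score are then, to first order,
linear images of the same Gaussian vector, which yields both the mean squared
error and efficiency. Bob can acquire his knowledge of the matrix either from a
quantizer or from the selection rule itself. As in~\cite{HS}, efficiency is
relative to the selected samples, and we make no claim of optimality among all
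$k$-bit protocols.

\begin{thebibliography}{9}
\bibitem{HS} U.~Hadar and O.~Shayevitz, ``Distributed estimation of Gaussian
correlations,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, 2019. Theorem
numbers and descriptions of proofs refer to arXiv:1805.12472.

\bibitem{Johnson} C.~R. Johnson, ``A Gersgorin-type lower bound for the smallest
singular value,'' \emph{Linear Algebra Appl.}, vol.~112, pp.~1--7, 1989.

\bibitem{ZB} Z.~Zhang and T.~Berger, ``Estimation via compressed information,''
\emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, pp.~198--211, 1988.

\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication
complexity of estimating correlations,'' in \emph{Proc. 51st ACM Symposium on
Theory of Computing}, 2019. arXiv:1901.09100.

\bibitem{ST} K.~R. Sahasranand and H.~Tyagi, ``Communication complexity of
distributed high dimensional correlation testing,'' \emph{IEEE Trans. Inf.
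Theory}, vol.~67, no.~9, pp.~6082--6095, 2021.

\bibitem{RYA} M.~R. Rahmani, M.~H. Yassaee, and M.~R. Aref, ``Fundamental limits
of distributed covariance matrix estimation via a conditional strong data
processing inequality,'' arXiv:2507.16953, 2025.

\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.
\end{thebibliography}

\end{document}
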